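# The Engelke–Kanzow smoothing method on solvable linear programs: linear convergence for all parameters, quadratic convergence for suitable ones

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the predictor-corrector smoothing method of Engelke and Kanzow for linear programs, using either the minimum function or the Fischer–Burmeister function. Its published convergence theorems assume that the iterates have an accumulation point or converge to a strictly complementary solution. Without any assumption on the iterates, we prove that the smoothing parameter tends to zero Q-linearly on every solvable program. On every other program, the limiting directions of the iterates certify infeasibility. For solvable programs, the rate is Q-quadratic, and even of every order below four, if the centering parameter is near 1/2 and the neighbourhood width is below a threshold depending only on the constraint matrix. An extra factor in the line search reaches this threshold from an arbitrarily wide initial neighbourhood. Two examples for the minimum function show that a threshold is necessary and must depend on the matrix. We also answer the question of Engelke and Kanzow whether their local theorem holds for the Fischer–Burmeister function.

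*Mathematics Subject Classification:* 65K05, 90C05

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. We are concerned with the pair of linear programs

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{1}$$

$$\max\ b^T\lambda\quad\text{s.t.}\quad A^T\lambda+s=c,\ s\ge0,\tag{2}$$

whose optimal solutions are characterized by

$$A^T\lambda+s=c,\qquad Ax=b,\qquad x_i\ge0,\ s_i\ge0,\ x_is_i=0\quad(i=1,\dots,n).\tag{3}$$

A smoothing method expresses the central path conditions $x_i>0$, $s_i>0$, $x_is_i=\tau^2$ as an equation $\theta(x,s,\tau)=0$ that is defined for vectors of any sign. It takes Newton steps while driving $\tau$ to zero. The method of Engelke and Kanzow [7] keeps its iterates in the neighbourhood $\|\theta(x,s,\tau)\|\le\beta\tau$. It combines the corrector of Burke and Xu [1] with a predictor going back to Chen, Qi and Sun [3].

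Two theorems are proved in [7]. By Theorem 3.5 there, $\tau_k\to0$ if the iterates have an accumulation point. By Theorem 3.8 there, $\tau_{k+1}=O(\tau_k^2)$ if the iterates converge to a strictly complementary solution, $\beta>2\sqrt n$, and the minimum function is used. Engelke and Kanzow observe that interior-point methods need no such hypothesis on the iterates. They leave the local rate open for the Fischer–Burmeister function, which is the one they implement.

Related results are available for other smoothing methods. The global linear rate in [1] rests on a uniform bound for the inverse Jacobians. Tseng [19] derives fast local convergence from error bounds. Huang, Qi and Sun [13] and Huang and Sun [14] prove quadratic convergence without nonsingularity, under a strict complementarity condition. Huang [12] obtains a maximally complementary solution under solvability alone, and Sun and Huang [18] design a method that terminates finitely at such a solution. Dai, Diao, Liu and Zhang [6] recently proved a polynomial iteration bound for a path-following smoothing method under the Slater condition. These results do not remove the hypotheses on the iterates for the method of [7].

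We prove the following statements for both functions. They concern runs that do not stop at an exact solution.

* If (3) is solvable, then $\tau_k\to0$ Q-linearly for every admissible starting point and all parameters. Otherwise the iterates diverge along Farkas certificates (Theorems 3.4 and 3.6).
* Suppose that (3) is solvable, that $\beta\le c_0(n\kappa)^{-3}$, and that the centering parameters lie within $1/(100\sqrt n)$ of the value $1/2$ used in the computations of [7]. Then $\tau_{k+1}=O(\tau_k^{\,\alpha})$ for every $\alpha<4$. Here $c_0$ is an absolute constant and $\kappa$ is the circuit imbalance of $A$. If the line search is allowed to shrink $\beta$, no bound on the initial $\beta$ and no knowledge of $\kappa$ are needed. This is our main result (Theorem 3.8).
* The conditional local theorem of [7] holds for both functions and every $\beta>0$ (Theorem 3.9).

The main result asks for a small $\beta$, whereas [7] asks for a large one. We show that this is unavoidable for the minimum function. For large $\beta$, convergence can be merely linear on a well-conditioned program with four variables. Moreover, no single $\beta$ works for all matrices.

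Section 2 states the algorithm and rewrites its two Newton systems in a common form. Section 3 contains the convergence analysis, Sect. 4 the examples, and Sect. 5 some closing comments.

Products, quotients, absolute values, minima and inequalities of vectors are understood componentwise. We write $\|\cdot\|$ for the Euclidean norm and put $W=\ker A$, so that $W^\perp=\operatorname{range}A^T$. Since $s$ determines $\lambda$, we suppress $\lambda$ and write $w=(x,s)$. The set of all $w$ satisfying the linear equations in (3) is denoted by $\mathcal F$. It is a translate of $W\times W^\perp$.

## 2 Development of algorithm

Both smoothing functions have the form

$$\varphi(a,b,\tau)=a+b-\|L(a,b,\tau)\|$$

with a linear map $L$. The choice $L(a,b,\tau)=(a-b,2\tau)$ gives the smoothed minimum function [2, 15], and we then set $\chi=0$. The choice $L(a,b,\tau)=(a,b,\sqrt2\,\tau)$ gives the smoothed Fischer–Burmeister function [8, 15], and we then set $\chi=1$. Let $\theta(w,\tau)$ have the components $\varphi(x_i,s_i,\tau)$. A point $w\in\mathcal F$ solves (3) exactly when $\theta(w,0)=0$.

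Let $w\in\mathcal F$ and $\tau>0$, and let $\theta_w,\theta_\tau$ be the partial derivatives at $(w,\tau)$. The *predictor point* is the point $w^+\in\mathcal F$ with

$$\theta_w(w^+-w)=-\theta(w,0).\tag{4}$$

For a centering parameter $\sigma\in(0,1)$, the *corrector point* is the point $w^+\in\mathcal F$ with

$$\theta_w(w^+-w)-\sigma\tau\,\theta_\tau=-\theta(w,\tau).\tag{5}$$

These are the systems (10) and (11) of [7].

**Algorithm 2.1**

**(S.0)** Choose $w^0\in\mathcal F$, $\tau_0>0$, and $\beta_0>0$ with $\|\theta(w^0,\tau_0)\|\le\beta_0\tau_0$. Choose $\rho\in(0,1)$, $0<\sigma_{\min}\le\sigma_{\max}<1$, and $0\le\gamma<\min\{\sigma_{\min},1-\sigma_{\max}\}$. Set $k=0$.

**(S.1)** Stop if $w^k$ solves (3).

**(S.2)** (Predictor) Compute the predictor point $w^+$ at $(w^k,\tau_k)$, and stop if it solves (3). Consider the test

$$\|\theta(w^+,\rho^j\tau_k)\|\le\beta_k\rho^j\tau_k.\tag{6}$$

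If it fails for $j=0$ or $j=1$, the predictor is *rejected*, and $(\hat w^k,\hat\tau_k)=(w^k,\tau_k)$. Otherwise it is *accepted*, and $(\hat w^k,\hat\tau_k)=(w^+,\rho^\ell\tau_k)$, where $\ell$ is the largest integer such that (6) holds for all $j=0,\dots,\ell$.

**(S.3)** (Corrector) Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and compute the corrector point $\hat w^+$ at $(\hat w^k,\hat\tau_k)$. Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$\big\|\theta\big(\hat w^k+t(\hat w^+-\hat w^k),(1-\sigma_kt)\hat\tau_k\big)\big\|\le(1-\gamma t)\beta_k(1-\sigma_kt)\hat\tau_k.\tag{7}$$

**(S.4)** Set

$$w^{k+1}=\hat w^k+t_k(\hat w^+-\hat w^k),\qquad\tau_{k+1}=(1-\sigma_kt_k)\hat\tau_k,\qquad\beta_{k+1}=(1-\gamma t_k)\beta_k.$$

Increase $k$ by one and return to (S.1).

For $\gamma=0$ this is exactly the method of [7], with $\beta=\beta_0$ and termination tolerance zero. For $\gamma>0$ the permitted residual shrinks faster than $\tau$. Controlling the residual relative to the smoothing parameter in order to reach a maximally complementary solution is in the spirit of [12, 18]. By construction,

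$$\|\theta(w,\tau)\|\le\beta_k\tau\quad\text{for }(w,\tau)=(w^k,\tau_k)\text{ and }(w,\tau)=(\hat w^k,\hat\tau_k).\tag{8}$$

Our analysis shifts each iterate into the positive orthant. This link with interior-point methods is known, see [11, 15, 20]. Given $(w,\tau)$ with $\tau>0$, put $\nu=2-\chi$ and

$$r=-\theta(w,\tau)/\nu,\qquad\tilde x=x+r,\qquad\tilde s=s+r,$$

$$\omega_i=\|L(x_i,s_i,\tau)\|,\qquad\omega^0_i=\|L(x_i,s_i,0)\|.$$

**Lemma 2.2** *We have*

$$0<\tilde x,\tilde s\le2\omega,\qquad\tau\le\omega,\qquad\tilde x\tilde s=\tau^2+\chi r^2/2.\tag{9}$$

*Each of the systems (4) and (5) is equivalent to*

$$\tilde sx^++\tilde xs^+=\tau^2f,\tag{10}$$

*where $f=2\omega^0/(\omega+\omega^0)$ for the predictor and $f_i=2(1-\sigma)$ for the corrector. In both cases $0\le f\le2$. For the predictor, $|f-1|\le4\tau^2/\omega^2$.*

*Proof.* If $\chi=0$, then $\tilde x=(\omega+x-s)/2$ and $\tilde s=(\omega-x+s)/2$. If $\chi=1$, then $\tilde x=\omega-s$ and $\tilde s=\omega-x$. These formulas give (9) and

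$$\nabla\varphi(x_i,s_i,\tau)=\frac{\nu}{\omega_i}(\tilde s_i,\tilde x_i,-2\tau).$$

Since $\varphi$ is positively homogeneous, $\theta=(\nu/\omega)(\tilde sx+\tilde xs-2\tau^2)$. Substitution in (5) yields (10). For (4), use in addition

$$\theta(w,0)-\theta(w,\tau)=\omega-\omega^0=\frac{2\nu\tau^2}{\omega+\omega^0}.\tag{11}$$

The same identity gives $1-f=2\nu\tau^2/(\omega+\omega^0)^2$. ∎

We record one more consequence of (11). If $a>0$ and $|b|\le a/2$, then $|\varphi(a,b,0)|\le2|b|$ and $\|L(a,b,0)\|\ge a/2$. Hence

$$|\varphi(a,b,\tau)|=|\varphi(b,a,\tau)|\le2|b|+4\tau^2/a\qquad(a>0,\ |b|\le a/2).\tag{12}$$

## 3 Convergence properties

Throughout this section we suppose that Algorithm 2.1 does not stop, since otherwise it has found an exact solution.

A *circuit* of a subspace is a nonzero element with minimal support. Every element $y$ of a subspace of $\mathbb R^n$ is a sum of at most $n$ circuits $g$ that *conform* to $y$, meaning that $g_iy_i>0$ whenever $g_i\neq0$. In such a decomposition $|g|\le|y|$. Following [4], let $\kappa\ge1$ be the largest ratio $|g_j/g_i|$ of two nonzero entries of a circuit of $W$ or $W^\perp$. We abbreviate

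$$K=n\kappa.$$

The first lemma is Robinson's local error bound [16], with the constant supplied by a standard circuit argument, cf. [5].

**Lemma 3.1** *There is an $\eta_0>0$, depending on $A,b,c$, with the following property. If $w\in\mathcal F$ and $\eta:=\|\min\{x,s\}\|_\infty\le\eta_0$, then (3) has a solution $w^*$ with $\|w-w^*\|_\infty\le K\eta$.*

*Proof.* Let $J=\{i:x_i\le s_i\}$. In the maximum norm, $x$ lies within $\eta$ of the cone $\{y\ge0:y_J=0\}$. Disjoint polyhedra have positive distance, and there are finitely many sets $J$. For sufficiently small $\eta_0$, this cone therefore meets $\{y:Ay=b\}$.

Choose $x^*$ in the intersection with $\|x^*-x\|_1$ minimal, and decompose $x^*-x$ into conforming circuits. For each such circuit $g$, minimality implies that $x^*-tg$ leaves the cone for small $t>0$. So some $i$ in the support of $g$ satisfies $i\in J$ or $x_i^*=0<g_i$. In both cases $|g_i|\le|x_i|\le\eta$. Thus $\|g\|_\infty\le\kappa\eta$ and $\|x^*-x\|_\infty\le K\eta$.

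The same argument in $W^\perp$ gives a dual feasible $s^*$ that vanishes outside $J$ and satisfies $\|s^*-s\|_\infty\le K\eta$. ∎

Next we estimate solutions of the Newton systems. Part (b) is a form of the known boundedness of scaled projections [17].

**Lemma 3.2** *For every $h\in\mathbb R^n$ there is a unique $(u,v)\in W\times W^\perp$ with $\tilde su+\tilde xv=h$. It has the following properties.*

*(a) $\|u/\tilde x\|^2+\|v/\tilde s\|^2\le\|h\|^2/\tau^4$.*

*(b) If $|h|\le H\min\{\tilde x,\tilde s\}$ for a number $H$, then $\|(u,v)\|_\infty\le KH$.*

*Proof.* Put $\mu=\tilde x\tilde s\ge\tau^2$. Divide the equation by $\sqrt\mu$ and take squared norms. As $u^Tv=0$, we obtain

$$\sum_i\mu_i\big((u_i/\tilde x_i)^2+(v_i/\tilde s_i)^2\big)=\sum_ih_i^2/\mu_i.$$

This proves (a) and uniqueness. Existence follows because $W\times W^\perp$ has dimension $n$.

For (b), let $g$ be a circuit in a conforming decomposition of $u$. Since $g^Tv=0$, some $i$ in its support has $u_iv_i\ge0$. Then $\tilde s_i|u_i|\le|h_i|$, so $|g_i|\le H$ and $\|g\|_\infty\le\kappa H$. Summing over the circuits bounds $u$. The argument for $v$ is symmetric. ∎

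The third lemma controls the line search. Its upper bound expresses the concavity of $\varphi$, which is also exploited in [1].

**Lemma 3.3** *Let $w\in\mathcal F$ and $\|\theta(w,\tau)\|\le\bar\beta\tau$. Let $w^+$ be the corrector point, and let $D\ge1$ satisfy*

$$|x^+|\le D\tilde x,\qquad|s^+|\le D\tilde s.\tag{13}$$

*Write $\theta(t)=\theta(w+t(w^+-w),(1-\sigma t)\tau)$. Then $\theta(t)\le(1-t)\theta(0)$ for $t\in[0,1]$. There is a $C\ge1$, depending only on $\bar\beta$, such that*

$$|\theta(t)-(1-t)\theta(0)|\le CD^2t^2\min\{\tilde x,\tilde s\}\qquad\text{for }0\le t\le1/(CD).$$

*Proof.* Fix a component and omit its index. Put $v=L(x,s,\tau)$, $v^+=L(x^+,s^+,(1-\sigma)\tau)$ and $v(t)=(1-t)v+tv^+$. The linearization of $\varphi$ equals $\theta(0)$ at $t=0$ and vanishes at $t=1$. Consequently

$$(1-t)\theta(0)-\theta(t)=\|v(t)\|-v(t)^Tv/\omega\ge0.\tag{14}$$

By symmetry, assume $\tilde s\le\tilde x$. By (9), $\tilde s$, $|r|$ and $|s|$ are then at most $(1+2\bar\beta)\tau$. With $a=x^+/\tilde x\in[-D,D]$ we have

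$$v^+-av=L\big(ar,\ s^+-as,\ (1-\sigma-a)\tau\big).$$

This vector has norm at most $C'D\tau$, where $C'$ depends only on $\bar\beta$. Thus the part of $v(t)$ orthogonal to $v$ has norm at most $C'Dt\tau$. Its component along $v$ is at least $(1-(2+C')Dt)\omega$, which is at least $\omega/2$ for $t\le1/(CD)$ and suitable $C$. For such $t$, the quantity (14) is at most $(C'Dt\tau)^2/\omega$. Finally, $\tau^2/\omega\le\tilde x\tilde s/\omega\le2\tilde s$. ∎

Apply the lemma at $(\hat w^k,\hat\tau_k)$ and use $(1-\gamma t)(1-\sigma_kt)\ge1-(\gamma+\sigma_k)t$. It follows that (7) holds for all small $t$, and that

$$t_k\ge\rho\min\left\{\frac1{CD},\ \frac{(1-\sigma_k-\gamma)\beta_k\hat\tau_k}{CD^2\|\min\{\tilde x,\tilde s\}\|}\right\}.\tag{15}$$

The integer $\ell$ in (S.2) is finite because $\theta(w^+,0)\ne0$. Together with Lemma 3.2, this shows that the algorithm is well defined.

We can now describe its global behaviour on an arbitrary linear program.

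**Theorem 3.4** *We have $\tau_k\to0$ if and only if (3) is solvable. If (3) is not solvable, then $\|w^k\|\to\infty$, and every accumulation point of $w^k/\|w^k\|$ has the form $(d,A^Ty)$ with*

$$Ad=0,\qquad d\ge0,\qquad A^Ty\ge0,\qquad c^Td+b^Ty<0.\tag{16}$$

*Proof.* From $\min\{x,s\}=\min\{\tilde x,\tilde s\}-r$ and (9), the points in (8) satisfy

$$\|\min\{x,s\}\|_\infty\le(1+2\beta_0)\tau.\tag{17}$$

So $\tau_k\to0$ implies solvability by Lemma 3.1. On the other hand, (16) shows that (1) or (2) is infeasible. It therefore suffices to derive divergence and (16) from $\lim\tau_k>0$.

In that case only finitely many predictors are accepted, $\sum t_k<\infty$, and $\inf\beta_k>0$. Along a bounded subsequence of $\{w^k\}$, continuity would give (13) with a fixed $D$. Then (15) would keep $t_k$ away from zero, which is impossible. Hence $\|w^k\|\to\infty$.

Choose $j$ such that the predictor is rejected and $t_k<1$ for all $k\ge j$. Lemma 3.3 gives $r^{k+1}\ge(1-t_k)r^k$ for these $k$, and

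$$\pi:=\prod_{k\ge j}(1-t_k)\in(0,1).$$

Take a subsequence along which $w^k/\|w^k\|\to(d,e)$. Since $\{r^k\}$ is bounded, we may also assume $r^k\to\bar r$, and then $\bar r\ge\pi r^j$. Moreover $d\in W$, $e=A^Ty$ for some $y$, and $d,e\ge0$ by (9).

The identity $(x^k-x^j)^T(s^k-s^j)=0$ yields

$$(s^j)^Tx^k+(x^j)^Ts^k=(x^j)^Ts^j+(\tilde x^k)^T\tilde s^k-(r^k)^T(\tilde x^k+\tilde s^k)+\|r^k\|^2.$$

Divide by $\|w^k\|$ and pass to the limit. With $G=(s^j)^Td+(x^j)^Te=c^Td+b^Ty$, we get

$$G=-\bar r^T(d+e)\le-\pi(r^j)^T(d+e).$$

But $G+(r^j)^T(d+e)=(\tilde s^j)^Td+(\tilde x^j)^Te>0$. Therefore $G<\pi G$, and so $G<0$. ∎

For the rest of this section, (3) is assumed to be solvable. By the Goldman–Tucker theorem [9], it has a strictly complementary solution $w^\circ$, that is, one with $x^\circ+s^\circ>0$. For any $w$, define vectors $p,q$ by

$$(p_i,q_i)=(x_i,s_i)\ \text{ if }x_i^\circ>0,\qquad(p_i,q_i)=(s_i,x_i)\ \text{ if }s_i^\circ>0.$$

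Every solution has $q=0$. Symbols such as $\tilde p,\tilde q,p^+,q^+$ are defined in the same way.

Part (c) of the next lemma shows that a narrow neighbourhood forces the iterates to reveal the optimal partition. It plays the role that the result of Güler and Ye [10] plays for interior-point methods.

**Lemma 3.5** *There is a $D\ge1$, depending only on $K$ and $\beta_0$, such that the following statements hold at both points in (8) for all large $k$.*

*(a) Some solution $w^*$ lies within $D\tau$ of both $w$ and $(\tilde x,\tilde s)$ in the maximum norm.*

*(b) The predictor and corrector points satisfy (13).*

*(c) $\tilde q\le2K\beta_k\tau$.*

*Proof.* Theorem 3.4, (17) and Lemma 3.1 give (a) with the constant $C_1=K(1+2\beta_0)+\beta_0$.

(b) If $x_i^*>0$, then $s_i^*=0$ and $\tilde s_i\le C_1\tau$. Hence

$$\tilde s_ix_i^*\le\tilde s_i(\tilde x_i+C_1\tau)\le C_2\tau^2,\qquad C_2=1+\beta_0^2+C_1^2.$$

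By symmetry, $0\le\tilde sx^*+\tilde xs^*\le C_2\tau^2$. In particular, $x^*\le C_2\tilde x$ and $s^*\le C_2\tilde s$. By (10),

$$\tilde s(x^+-x^*)+\tilde x(s^+-s^*)=h:=\tau^2f-\tilde sx^*-\tilde xs^*,\tag{18}$$

where $|h|\le(2+C_2)\tau^2$. Lemma 3.2(a) now gives (13).

(c) Since $\tau_k\to0$, either infinitely many predictors are accepted or $\sum t_k=\infty$. Because $\gamma<\sigma_{\min}$, the updating rules give $\tau_k/\beta_k\to0$ in both cases.

By symmetry it is enough to treat an index $i$ with $x_i^\circ>0$. If $x_i^*\ge x_i^\circ$, then (a) gives $\tilde x_i\ge x_i^\circ/2$ for large $k$. Hence $\tilde s_i\le C_3\tau^2$, with $C_3$ independent of $i$ and $k$.

If $x_i^*<x_i^\circ$, take a circuit $g$ of $W$ that conforms to $x^\circ-x^*$, scaled so that $g_i=1$. Then $\|g\|_1\le K$, and $g$ vanishes on the support of $s^\circ$. Therefore $g^Ts=g^Ts^\circ=0$, so that $g^T\tilde s=g^Tr\le K\beta_k\tau$. Every index $j$ with $g_j<0$ satisfies $x_j^*>x_j^\circ>0$, and hence $\tilde s_j\le C_3\tau^2$.

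In both cases $\tilde s_i\le K(\beta_k+C_3\tau)\tau$, and (c) follows. ∎

This yields a global rate without strict feasibility, uniqueness or boundedness.

**Theorem 3.6** *Let (3) be solvable. Then $\bar t:=\inf_kt_k>0$, and*

$$\tau_{k+1}\le(1-\sigma_{\min}\bar t\,)\tau_k\qquad\text{for all }k.$$

*The distance from $w^k$ to the solution set is $O(\tau_k)$. If the minimum function is used and $\sigma_k=1/2$ for all large $k$, then $\{w^k\}$ converges to a solution $w^\infty$, and $\|w^k-w^\infty\|=O(\tau_k)$.*

*Proof.* Insert Lemma 3.5(b) and (c) into (15). The factor $\beta_k\hat\tau_k$ cancels, so $t_k$ is bounded away from zero for large $k$. The finitely many remaining stepsizes are positive. The distance estimate is Lemma 3.5(a).

For the last assertion, we claim that $h$ in (18) satisfies $|h|\le C\tau\min\{\tilde x,\tilde s\}$ for both steps, with $C$ independent of $k$. Assume by symmetry that $\tilde s_i\le\tilde x_i$, and recall that now $\tilde x_i\tilde s_i=\tau^2$.

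If $s_i^*>0$, then $\tilde x_i\le D\tau$ and $\tilde s_i\ge\tau/D$. The bound $|h_i|\le(2+C_2)\tau^2$ then suffices. If $s_i^*=0$, then

$$|h_i|=|\tau^2(f_i-1)+\tilde s_i(\tilde x_i-x_i^*)|\le4\tau^4/\omega_i^2+D\tau\tilde s_i\le(8+D)\tau\tilde s_i.$$

Here we used that $f_i=1$ for the corrector. This proves the claim.

Lemma 3.2(b) gives $\|w^+-w^*\|=O(\tau)$, and hence $\|w^{k+1}-w^k\|=O(\tau_k)$. The assertion follows from $\sum_{j\ge k}\tau_j=O(\tau_k)$. ∎

We turn to the local rate. For a point with $p>0$, define

$$\varepsilon=\frac{\tau}{\min_ip_i},\qquad\zeta=\frac{\|q\|_\infty}{\tau},\qquad\delta=K^2(\varepsilon+\zeta)(\varepsilon+\chi\zeta).$$

**Lemma 3.7** *Let $w\in\mathcal F$, $0<\tau\le\eta_0$, $p>0$ and $\varepsilon+\zeta\le1/10$. Set $\vartheta=0$ for the predictor and $\vartheta=\sqrt n\,|1-2\sigma|$ for the corrector. Then, with an absolute constant $C_0$,*

$$|\tilde p-p|\le p/25,\qquad\tilde q\le2\varepsilon\tau,$$

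$$|p^+-p|\le(2\vartheta+C_0\delta)p,\qquad|q^+|\le(\vartheta+C_0\delta)\tilde q.$$

*Proof.* We have $|q|\le\varepsilon\zeta p\le p/2$. So (12) gives $|r|\le4(\varepsilon+\zeta)\tau\le0.4\,\tau$. Together with (9), this proves the first two estimates.

Since $\min\{x,s\}=q$, Lemma 3.1 provides a solution with $q^*=0$ and $|p^*-p|\le K\zeta\tau\le\delta p$. For this solution, the right-hand side of (18) is

$$h=\tau^2(f-1)-\chi r^2/2+\tilde q(\tilde p-p^*).$$

Consequently,

$$|h|/\tau^2\le|f-1|+8\chi(\varepsilon+\zeta)^2+2\varepsilon\big(4(\varepsilon+\zeta)+K\zeta\big).$$

For the corrector, $|f-1|=|1-2\sigma|$. For the predictor, $|f-1|\le16\varepsilon^2$ because $\omega\ge p/2$. Hence $\|h\|/\tau^2\le\vartheta+C\delta$ with an absolute constant $C$. Lemma 3.2(a) bounds $|p^+-p^*|/\tilde p$ and $|q^+|/\tilde q$ by this number, which completes the proof. ∎

We are ready for the main result. For $\gamma=0$ it concerns the unmodified method of [7].

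**Theorem 3.8** *There is an absolute constant $c_0>0$ with the following property. Let (3) be solvable, let either smoothing function be used, and let $|\sigma_k-1/2|\le1/(100\sqrt n)$ for all large $k$. Assume one of the following conditions:*

*(i) $\gamma=0$ and $\beta_0\le c_0(n\kappa)^{-3}$;*

*(ii) $0<\gamma\le1/4$, with no upper bound on $\beta_0$.*

*Then, for all large $k$, the predictor is accepted and $t_k=1$. Moreover,*

$$\tau_{k+1}=O(\tau_k^{\,\alpha})\qquad\text{for every }\alpha<4.$$

*In particular, $\tau_k\to0$ Q-quadratically.*

*Suppose in addition that $\sigma_k=1/2$ for all large $k$, and that the minimum function is used or (ii) holds. Then $\{w^k\}$ converges to a strictly complementary solution.*

*Proof.* In case (ii), Theorem 3.6 shows that $\beta_k\to0$ geometrically. So in both cases $\beta_k\le c_0K^{-3}$ for large $k$, and we consider only large $k$ below. We write $\varepsilon_k,\zeta_k$ for the quantities at $(w^k,\tau_k)$, and $\hat\varepsilon_k$ for $\varepsilon$ at $(\hat w^k,\hat\tau_k)$.

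*Step 1: both steps change $p$ by a small relative amount.* At either point in (8), Lemma 3.5(c) and (9) give $\tilde p\ge\tau/(2K\beta_k)$. Since $|r|\le\beta_k\tau$, a sufficiently small $c_0$ ensures $p\ge\tau/(3K\beta_k)$ and $|q|\le3K\beta_k\tau$. Thus

$$\varepsilon+\zeta\le6K\beta_k\le\frac1{10},\qquad\delta\le36K^4\beta_k^2\le36c_0^2/K^2.\tag{19}$$

Lemma 3.7 applies with $2\vartheta\le0.04$. For small $c_0$, both steps therefore satisfy

$$|p^+-p|\le p/10,\qquad|q^+|\le\tilde q\le2\varepsilon\tau.\tag{20}$$

So (15) holds with $D=2$ and $\bar\beta=1$. We also have $1-\sigma_k-\gamma\ge0.24$ and $\|\tilde q\|\le2K^2\beta_k\hat\tau_k$. This gives

$$t_k\ge\rho c_1/K^2,\tag{21}$$

where $c_1>0$ is an absolute constant independent of $c_0$.

*Step 2: the ratio $Q_k=\varepsilon_k/\beta_k$ tends to zero geometrically.* By (20), the corrector multiplies $\varepsilon/\beta$ by at most

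$$\frac{1-0.49\,t_k}{(1-t_k/10)(1-t_k/4)}\le1-\frac{t_k}{10}.$$

A rejected predictor leaves the ratio unchanged. An accepted one multiplies it by at most $\rho/(1-C_0\delta)$. If $\rho\le1/2$, this factor is at most one. If $\rho>1/2$, then (19) and (21) give $C_0\delta\le t_k/20$, provided that $c_0$ is small enough. This is the last requirement on $c_0$. In all cases

$$Q_{k+1}\le(1-t_k/20)Q_k,\qquad\hat\varepsilon_k\le2\varepsilon_k.$$

The claim follows from (21).

*Step 3: the corrector takes full steps.* By (12) and (20),

$$\|\theta(\hat w^+,(1-\sigma_k)\hat\tau_k)\|\le9\sqrt n\,\hat\varepsilon_k\hat\tau_k\le18\sqrt n\,Q_k\beta_k\hat\tau_k.$$

Hence (7) holds with $t=1$ for large $k$. Then $\tau_{k+1}\ge0.49\,\hat\tau_k$, and (20) gives $\zeta_{k+1}\le2\hat\varepsilon_k/0.49$ and $\varepsilon_{k+1}\ge0.49\,\hat\varepsilon_k/1.1$. Therefore

$$\zeta_{k+1}\le10\,\varepsilon_{k+1}.\tag{22}$$

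*Step 4: the rate.* By (22), $\delta=O(\varepsilon_k^2)$ at $(w^k,\tau_k)$. Lemma 3.7 shows that the predictor point satisfies $\|q^+\|=O(\varepsilon_k^3\tau_k)$. For all $0<\tau'\le\tau_k$, (12) and Step 2 now yield

$$\|\theta(w^+,\tau')\|\le M\varepsilon_k^3\tau_k+5\sqrt n\,\varepsilon_k\tau'\le M\varepsilon_k^3\tau_k+\beta_k\tau'/2,$$

with $M$ independent of $k$. Thus (6) holds whenever $\rho^j\ge2M\varepsilon_k^3/\beta_k$. This bound tends to zero, so the predictor is accepted. Put $m_k=\min_ip_i^k$. Since (6) fails for $j=\ell+1$,

$$\tau_{k+1}\le\hat\tau_k\le\frac{2M}{\rho}\,\frac{\varepsilon_k^3}{\beta_k}\,\tau_k=\frac{2M}{\rho}\,\frac{\tau_k^4}{\beta_km_k^3}.\tag{23}$$

In particular $\tau_{k+1}/\tau_k\to0$, so $\tau_k$ decreases faster than every geometric sequence. On the other hand, $\beta_{k+1}\ge\frac34\beta_k$, and $m_{k+1}\ge0.81\,m_k$ by (20). Hence $\tau_k^{4-\alpha}/(\beta_km_k^3)\to0$ for every $\alpha<4$, and (23) gives the asserted rate.

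*Step 5: the limit.* If $\sigma_k=1/2$, then $\vartheta=0$ for both steps. Each step then changes every component of $p$ by a relative amount of at most $C_0\delta<1$. These amounts are summable. For $\chi=0$ this follows from $\delta\le K^2\varepsilon$ and Step 2. In case (ii) it follows from (19). Therefore $p^k$ converges to a positive vector, while $q^k\to0$. The limit is a strictly complementary solution. ∎

Case (i) requires a starting point in a narrow neighbourhood. Case (ii) admits every $w^0\in\mathcal F$ and every $\tau_0>0$. After finitely many iterations it also supplies a starting point for case (i).

Our last theorem answers the question raised after Theorem 3.8 of [7]. It also removes the condition $\beta>2\sqrt n$ from that theorem.

**Theorem 3.9** *Let $\gamma=0$, let either smoothing function be used, and let the other parameters be arbitrary. If $\{w^k\}$ converges to a strictly complementary solution, then the predictor is eventually accepted and $\tau_{k+1}=O(\tau_k^2)$.*

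*Proof.* We consider large $k$ only, and all implied constants are independent of $k$. The vectors $p^k$ and $\tilde p^k$ have a common positive limit. By (9) and Lemma 3.5(b), the predictor point therefore satisfies $q^+=O(\tau_k^2)$.

Suppose that the predictor is accepted. Lemma 3.5(b), applied to the corrector, gives $p^{k+1}\le D(\hat p^k+\beta_0\hat\tau_k)+\beta_0\hat\tau_k$. Hence $\hat p^k$ is positive and bounded away from zero. Since (6) fails for $j=\ell+1$, (12) implies

$$\beta_0\rho\hat\tau_k<\|\theta(\hat w^k,\rho\hat\tau_k)\|=O(\tau_k^2).$$

It remains to show that only finitely many predictors are rejected.

Call $k$ *quiet* if $\|\hat w^k-w^k\|\le\tau_k$. Every index with a rejected predictor is quiet. Along quiet indices, Theorem 3.6 gives

$$\hat w^+-\hat w^k=(w^{k+1}-\hat w^k)/t_k\to0.$$

So $\hat p^k$ and $\hat p^+$ are close to the positive limit of $p^k$. By (9) and (13), $\hat q^+=O(\hat\tau_k^2)$. Now (12) shows that $t_k=1$, and hence $\varepsilon_{k+1}+\zeta_{k+1}=O(\tau_{k+1})$.

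By Lemma 3.7, the next predictor point differs from $w^{k+1}$ by $O(\tau_{k+1}^2)$. By (12), it passes (6) for $j=0,1$. Thus $k+1$ is quiet and its predictor is accepted. By induction, no rejection can follow a sufficiently large quiet index. ∎

## 4 Two examples

We now show that the upper bound on $\beta_0$ in Theorem 3.8(i) can neither be omitted nor be made independent of $A$. Both examples use the unmodified method ($\gamma=0$) with the minimum function. In both, $b=0$ and $c=0$, so that (3) is solvable and $\mathcal F=W\times W^\perp$.

**Proposition 4.1** *Let $\rho\in(0,1)$. For every sufficiently large $\beta_0$, there are a solvable program with $m=1$, $n=4$, $\kappa\le2$, an admissible starting point, and an integer $\ell\ge1$ with the following property. For every choice of the $\sigma_k$, the algorithm does not stop, and $\tau_{k+1}=(1-\sigma_k)\rho^\ell\tau_k$ for all $k$.*

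*Proof.* For a large parameter $u$, put

$$v=\sqrt{1+u^2},\qquad g=v+\sqrt{v^2+3},\qquad a=\sqrt{\frac{3u-g}{u-1/g}}.$$

Then $a\to1$ as $u\to\infty$, and

$$g-3/g=2v,\qquad g/a-a/g=u(3/a-a).\tag{24}$$

Let $A=(1,1,1,a)$, so that $\kappa=\max\{a,1/a\}\le2$. With $d=(1,1,1,-3/a)^T\in W$, define two points of $\mathcal F$ by

$$z=(d,A^T)/v,\qquad\hat z=u(-d,A^T).$$

We claim that the predictor point at $(\tau z,\tau)$ is $\eta\tau\hat z$ for some $\eta=\eta(u)>0$. For $i\le3$ we have $\tilde x_i=\tilde s_i=\tau$ and $f_i=0$, so (10) holds for any $\eta$. For $i=4$, put $e=(3/a+a)/v$ and $\xi=(\sqrt{e^2+4}-e)/2$. Then $\tilde x_4=\tau\xi$, $\tilde s_4=\tau/\xi$ and $f_4=e\xi$. Thus (10) holds with

$$\eta=\frac{e\xi}{u\,(3/(a\xi)+a\xi)}.$$

This function of $u$ is continuous, and $u^2\eta(u)\to1$.

Next, the corrector point at $(\hat\tau\hat z,\hat\tau)$ is $(1-\sigma)\hat\tau z$. Indeed, $\tilde x_i+\tilde s_i=2v\hat\tau$ for $i\le3$, which gives (10) in these components. The second identity in (24) gives $\tilde x_4=\hat\tau g/a$ and $\tilde s_4=\hat\tau a/g$. The first identity then gives (10) for $i=4$.

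It remains to check the tests. Let $M=\|\theta(\hat z,0)\|=2u\sqrt{3+a^2}$. Since $n=4$, we always have $\|\theta(w,\tau')-\theta(w,0)\|\le4\tau'$. Suppose that

$$\eta(u)=\rho^\ell,\qquad M+4\le\beta_0<M/\rho-4.\tag{25}$$

Then (6) holds for $j\le\ell$ and fails for $j=\ell+1$. Also $\|\theta(z,1)\|\le4+O(1/u)\le\beta_0$. So $w^0=\tau_0z$ is admissible, and each full corrector step is accepted. Neither $z$ nor $\hat z$ is a solution. By induction, $w^k=\tau_kz$, with the asserted recursion for $\tau_k$.

For every large $\ell$, the equation in (25) has a solution $u_\ell$ with $u_\ell\rho^{\ell/2}\to1$. The corresponding values $M_\ell$ tend to infinity and satisfy $M_{\ell+1}/M_\ell\to\rho^{-1/2}<\rho^{-1}$. Consecutive intervals in (25) therefore overlap for large $\ell$, and they cover all large $\beta_0$. ∎

Here the iterates converge to $w=0$, which is not strictly complementary. Thus the hypothesis on the iterates in Theorem 3.8 of [7] cannot simply be deleted.

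**Proposition 4.2** *For every $\beta_0>0$, there are a solvable program and an admissible starting point with the following property. For every choice of $\rho$ and of the $\sigma_k$, the algorithm does not stop, every predictor is rejected, and $\tau_{k+1}=(1-\sigma_k)\tau_k$. The same $n$ can be used for all $\beta_0\le1$.*

*Proof.* For a positive sequence $(a_k)$ of period three, define $X_k,S_k$ by

$$X_k-S_k=a_k-1/a_k,\qquad X_k/a_{k-1}+a_{k-1}S_k=2.\tag{26}$$

A component with $(x_i,s_i)=\tau(X_k,S_k)$ has $(\tilde x_i,\tilde s_i)=\tau(a_k,1/a_k)$ and $\theta_i=2\tau(S_k-1/a_k)$. The pair $(1-\sigma)\tau(X_{k+1},S_{k+1})$ satisfies its corrector equation (10). We shall assemble such components into vectors $X^k,S^k$ with

$$(X^k)^TS^l=0\qquad\text{for all }k,l.\tag{27}$$

The sequence $a_k\equiv1$ gives a *constant component*, with $X_k=S_k=1$. Replacing $(a_k)$ by $(1/a_k)$ exchanges $X_k$ and $S_k$. A *block* consists of the six components given by the cyclic shifts of $(a_k)$ and of $(1/a_k)$. Its contribution to (27) is

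$$E=2\sum_jX_jS_j\quad\text{if }k\equiv l\pmod 3,\qquad F=\sum_{i\ne j}X_iS_j\quad\text{otherwise},$$

where the sums run over one period.

Take $(a_0,a_1,a_2)=Y(1,u,uv)$ with $u,v>0$. By (26), $X_k/Y$ and $YS_k$ are smooth functions of $(u,v,Y^{-2})$, including at $Y^{-2}=0$. There they equal

$$(1,\ u,\ uv)\qquad\text{and}\qquad(e,\ 2-u,\ (2-v)/u),\qquad\text{where }e=\frac{2uv-1}{(uv)^2}.$$

At $Y^{-2}=0$ we thus have

$$E=2\big(u(2-u)+v(2-v)+e\big),$$

$$F=(1+uv)(2-u)+(1+u)(2-v)/u+u(1+v)e.$$

For $(u,v)=(3,1/3)$ this gives $E=-26/9$ and $F=38/9$. For $u=v=U\to\infty$ we have $E\sim-4U^2$ and $F\sim-U^3$, and the Jacobian determinant of $(E,F)$ with respect to $(u,v)$ is asymptotic to $-4U^3$. Fix a large integer $U$ for which $F<E<0$ and this determinant is nonzero.

At the two points $(U,U)$ and $(3,1/3)$, the values $E,F$ are rational, $E$ is negative, and $E-F$ has opposite signs. Hence there are positive integers $n_0,n_1,n_2$ with

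$$n_1(E,F)(U,U)+n_2(E,F)(3,1/3)+n_0(1,1)=0.$$

After multiplying them by a common factor, we may assume $2\sqrt{n_0}>\beta_0$. By the implicit function theorem, this equation remains valid for every large finite $Y$ if $(U,U)$ is slightly perturbed. Taking $n_1$ blocks of the first kind, $n_2$ blocks of the second kind and $n_0$ constant components gives (27).

Choose $A$ with kernel $\operatorname{span}\{X^0,X^1,X^2\}$, and let $w^0=\tau_0(X^0,S^0)$. Since $\|\theta((X^k,S^k),1)\|=O(1/Y)$, all three points $(X^k,S^k)$ lie in the neighbourhood for large $Y$. The full corrector step is therefore accepted and maps $\tau(X^k,S^k)$ to $(1-\sigma)\tau(X^{k+1},S^{k+1})$. None of these points is a solution, because of the constant components.

For the predictor, each constant component has $f_i=0$, and so $x_i^++s_i^+=0$. Thus $\|\theta(w^+,\tau)\|\ge2\sqrt{n_0}\,\tau>\beta_0\tau$, and (6) fails for $j=0$.

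Finally, suppose that a predictor point were a solution. Then $x^+=\sum_jc_jX^j$ vanishes on the constant components, so $\sum_jc_j=0$. Hence $x^+$ sums to zero over each triple of cyclic shifts, and $x^+\ge0$ forces $x^+=0$. By (10), each component of $s^+$ then equals $\tau f_i/a_k$, where $(a_k)$ is the sequence belonging to that component. By (26), the two components belonging to $(a_k)$ and $(1/a_k)$ together contribute $2\tau f_i$ to $(s^+)^TX^{k+1}$. This contribution is positive, since $a_k\ne1$ for large $Y$. The constant components contribute zero, and we have a contradiction to $s^+\in W^\perp$. ∎

## 5 Concluding remarks

Solvability alone gives the method of [7] a global linear rate for both smoothing functions. With centering parameters near $1/2$ and a narrow or shrinking neighbourhood, it also gives quadratic convergence. In particular, take $\sigma_k=1/2$ and $\gamma=1/4$. On every solvable program, and from every point satisfying the linear equations, the method then either stops at a solution or converges to a strictly complementary one, with $\tau_k\to0$ Q-quadratically.

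These results assume exact arithmetic and give no polynomial iteration bound, since the onset of fast convergence depends on the data and the starting point. We have not optimized the threshold $c_0(n\kappa)^{-3}$, and we do not know whether the restriction on $\sigma_k$ in Theorem 3.8 is necessary. Convergence of the iterates themselves remains open for the Fischer–Burmeister function with $\gamma=0$.
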